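# Arity versus Width in Multiperspective Reasoning: Optimal Deduction Calculi for Normalised Standpoint $\mathcal{EL}+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standpoint $\mathcal{EL}+$ extends the description logic $\mathcal{EL}$ with standpoint modalities, role chains and self-loops. Gómez Álvarez, Rudolph and Strass proposed a deduction calculus for its satisfiability problem, implemented it in Datalog, and suggested lowering the arity of its predicates and the number of variables per rule.

We determine how far this can go. Consider renaming-invariant calculi for knowledge bases in normal form, with at most $\alpha$ names per derived fact and at most $\nu$ names per inference. A sound and refutation-complete one exists if and only if $\alpha\ge6$ and $\nu\ge9$, or $\alpha\ge7$ and $\nu\ge8$. The proposed calculus, whose facts have five parameters, is not refutation-complete, and finitely many further sound rules over the same facts cannot repair it. Tractability survives: our calculi decide satisfiability in time $O(n^6)$. This exponent is optimal for combinatorial algorithms under the combinatorial clique hypothesis, and no algorithm has an exponent below 5 under the strong exponential time hypothesis. Over finite domains, satisfiability is undecidable.

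## 1 Introduction

Large ontologies, such as those used in medicine, are often written in description logics of the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005). Reasoners for these logics saturate the input under a fixed set of deduction rules. Their cost depends heavily on two numbers: the *arity* of the derived facts, and the *width* of the rules, that is, the number of parameters in one inference.

*Standpoint logic* (Gómez Álvarez and Rudolph 2021) lets ontologies with conflicting viewpoints be used together. Its operators $\Box_s$ and $\Diamond_s$ say that something holds in all, or in some, of the *precisifications* of a standpoint $s$. Gómez Álvarez, Rudolph, and Strass (2023a) showed that adding them to $\mathcal{EL}$ preserves tractability.

In a second paper (2023b), henceforth GRS, they introduced Standpoint $\mathcal{EL}+$, which also has role chains and self-loops, together with a calculus whose facts have up to five parameters. They name smaller arity and smaller width as goals for future work, and note that such goals may compete. They also conjecture that their calculus derives all entailed boxed assertions and inclusions over concept names.

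The following example suggests that the arity has to go up instead.

**Example 1.** Let $\mathcal K_0$ consist of
$$\begin{gathered}
\Box_*[\top\sqsubseteq\exists U.F],\qquad \Box_*[F\sqsubseteq\Box_*\exists T.\mathsf{Self}],\qquad \Box_*[F\sqsubseteq\Diamond_*D],\\
\Box_*[D\sqsubseteq\exists R.G],\qquad \Box_*[T\circ R\sqsubseteq S],\qquad \Box_*[\exists S.G\sqsubseteq\bot].
\end{gathered}$$
Some element is an $F$. It has a $T$-loop in every precisification, and in one of them it is a $D$. There the loop and the $R$-edge compose to a forbidden $S$-edge, so $\mathcal K_0$ is unsatisfiable. This edge depends on both $F$ and $D$, which may hold in different precisifications. The GRS calculus has no way to record such an edge, and it does not refute $\mathcal K_0$ (Proposition 4). ◇

Our main result (Theorem 9) determines all attainable pairs of arity and width for calculi that check satisfiability of normalised knowledge bases. There are exactly two minimal pairs, $(6,9)$ and $(7,8)$, so the two goals do compete. The lower bounds need no complexity assumption. They hold whatever the derived facts mean, provided that the calculus is invariant under renaming and that we count the names it mentions. The upper bounds supply a new proof that satisfiability is tractable.

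The closest earlier work is by Krötzsch (2010), who determined optimal arities of Datalog calculi for OWL EL, including arity four for classification with nominals and role chains. We borrow his technique of renaming the parts of a proof tree apart. We combine it with the connection between Datalog and tree decompositions (Feder and Vardi 1998). Later results on standpoint description logics (Gómez Álvarez and Rudolph 2024; 2025) concern intractable base logics and do not address the present question.

Section 2 fixes the logic and the notion of a calculus. Section 3 presents the two optimal calculi, and Section 4 proves the matching lower bounds. Section 5 gives limits that do not depend on the use of calculi, concerning running time and finite models. Section 6 concludes.

## 2 Syntax, Semantics, and Calculi

**Syntax.** *Names* come in four infinite sorts: concept, role, individual and standpoint names. A *standpoint* is a standpoint name or the universal standpoint $*$, which does not count as a name. The *basic concepts* are $\top$, $\bot$, the concept names and the concepts $\exists R.\mathsf{Self}$. Each mentions at most one name.

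A *knowledge base in normal form* is a finite set of *statements* $s\preceq u$, $\ s\cap s'\preceq u$ and $\Box_s[\xi]$, where $\xi$ is one of
$$\begin{gathered}
A\sqsubseteq B,\quad A\sqcap A'\sqsubseteq B,\quad \exists R.A\sqsubseteq B,\quad A\sqsubseteq\exists R.B,\quad A\sqsubseteq\Diamond_uB,\quad A\sqsubseteq\Box_uB,\\
R\sqsubseteq S,\quad R\circ S\sqsubseteq T,\quad A(a),\quad R(a,b),
\end{gathered}$$
with $A,A',B$ basic. This is the normal form of GRS (Definition 1), except that we allow every basic concept in every position. The knowledge bases of Section 4 obey their stricter form. The full language has further features, which GRS normalise away before running their calculus. From now on, *KB* means knowledge base in normal form.

**Semantics.** A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications. The map $\sigma$ assigns a non-empty subset of $\Pi$ to each standpoint, with $\sigma(*)=\Pi$. The map $\gamma$ assigns to each precisification an ordinary interpretation over $\Delta$. All these interpretations agree on individual names.

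An element is in $\exists R.\mathsf{Self}$ at $\pi$ if it has an $R$-loop at $\pi$. It is in $\Box_uB$ (respectively $\Diamond_uB$) if it is in $B$ at all (respectively some) $\pi\in\sigma(u)$. The statement $\Box_s[\xi]$ holds if $\xi$ holds in the usual sense at each $\pi\in\sigma(s)$. The symbols $\preceq$ and $\cap$ denote inclusion and intersection of the sets $\sigma(\cdot)$. A KB is *satisfiable* if some structure satisfies all its statements.

**Calculi.** A *renaming* is a sort-preserving permutation of the names. A *judgement* is an expression $P(x_1,\dots,x_k)$, where $P$ is an arbitrary predicate symbol and the $x_i$ are names. We regard a statement as a judgement whose predicate symbol records its shape, including any occurrences of $*$, $\top$, $\bot$ and $\mathsf{Self}$. There is a further judgement $\mathsf{clash}$ without names.

**Definition 1.** An *inference* consists of finitely many judgements, its premises, and one judgement, its conclusion. A *calculus* is a set of inferences closed under renamings. It has

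- *arity* at most $\alpha$ if every conclusion mentions at most $\alpha$ distinct names;
- *width* at most $\nu$ if every inference mentions at most $\nu$ distinct names.

It *refutes* $\mathcal K$ if $\mathsf{clash}$ is derivable from the statements of $\mathcal K$. It is *sound* if it refutes only unsatisfiable KBs, and *refutation-complete* if it refutes all of them. ◇

The ground instances of a Datalog program, even one with inequality tests, form a calculus. Its arity is at most that of the derived predicates, and its width is at most the number of variables per rule. The program may use fixed constants such as $*$, and constants built from one name, such as $\exists R.\mathsf{Self}$. Facts that merely declare the vocabulary become inferences without premises. This preserves soundness, since any name can be added to a KB by a statement that does not affect satisfiability.

A constant that abbreviates several names counts as several names. Without this convention, any arity could be lowered by naming tuples.

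## 3 Two Refutation-Complete Calculi for Normalised KBs

Our calculi reason in *contexts*, each of which describes an element together with a precisification. Below, $s,t$ are standpoints, $F,D$ are basic concepts, and $a,b$ are individuals.

- An *anonymous* context $(t,F,s,D)$ describes an element of $\Diamond_tF$, at an $s$-precisification where it is a $D$. Its *subject* is $(t,F)$.
- A *named* context $(a,b,s,D)$ describes $b$, at an $s$-precisification where $a$ is a $D$. Its *subject* is $b$.

In both cases, $s$ is the *standpoint of the context*. To move to another precisification, we put $c[u,B]=(t,F,u,B)$ if $c$ has subject $(t,F)$, and $c[u,B]=(b,b,u,B)$ if $c$ has subject $b$.

To move along a role, we use *targets*. A target for $c$ is the symbol $\mathsf{self}$, a basic concept $G$, or, if $c$ is named, an individual $b'$. For $c$ with standpoint $s$, let
$$c/\mathsf{self}=c,\qquad c/G=(s,G,s,G),\qquad (a,b,s,D)/b'=(a,b',s,D).$$
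Put $z\cdot z'=z$ if $z'=\mathsf{self}$, and $z\cdot z'=z'$ otherwise. Whenever $z$ is a target for $c$ and $z'$ is a target for $c/z$, we have
$$(c/z)/z'=c/(z\cdot z').\tag{1}$$

Besides statements, we use judgements $c:A$ with $A$ basic, and $c\xrightarrow{R}z$ with $z$ a target for $c$. We identify $c\xrightarrow{R}\mathsf{self}$ with $c:\exists R.\mathsf{Self}$. Figure 1 displays the calculus $\mathbf C$.

| Rule | Premises | Conclusions |
|---|---|---|
| S1 | none | $s\preceq s$ and $s\preceq *$ |
| S2 | $s\preceq u$, $\ u\preceq v$ | $s\preceq v$ |
| S3 | $s\preceq u$, $\ s\preceq u'$, $\ u\cap u'\preceq v$ | $s\preceq v$ |
| S4 | $s\preceq u$, $\ \Box_u[\xi]$ | $\Box_s[\xi]$ |
| I1 | none | $(*,\top,*,\top):\top$ and $(a,a,*,\top):\top$ |
| I2 | $c:A$ | $c:\top$ and $c[u,\top]:\top$ |
| I3 | $(a,b,s,D):\top$ | $(a,b',s,D):\top$ |
| C1 | $c:A$, $\ \Box_s[A\sqsubseteq B]$ | $c:B$ |
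| C2 | $c:A$, $\ c:A'$, $\ \Box_s[A\sqcap A'\sqsubseteq B]$ | $c:B$ |
| C3 | $c:A$, $\ \Box_s[A\sqsubseteq\Diamond_uB]$ | $c[u,B]:B$ |
| C4 | $c:A$, $\ \Box_s[A\sqsubseteq\Box_uB]$ | $c[u,\top]:B$ |
| C5 | $c:\top$, $\ s\preceq u$, $\ c[u,\top]:B$ | $c:B$ |
| C6 | $c:\top$, $\ \Box_s[A(b)]$ | $c:A$ |
| C7 | $c:\bot$ | $\mathsf{clash}$ |
| R1 | $c:A$, $\ \Box_s[A\sqsubseteq\exists R.G]$ | $c\xrightarrow{R}G$ and $c/G:G$ |
| R2 | $c:\top$, $\ \Box_s[R(b,b')]$ | $c\xrightarrow{R}b'$ |
| R3 | $c\xrightarrow{R}b$ | $c\xrightarrow{R}\mathsf{self}$ |
| R4 | $c\xrightarrow{R}z$, $\ \Box_s[R\sqsubseteq S]$ | $c\xrightarrow{S}z$ |
| R5 | $c\xrightarrow{R}z$, $\ c/z\xrightarrow{S}z'$, $\ \Box_s[R\circ S\sqsubseteq T]$ | $c\xrightarrow{T}z\cdot z'$ |
| R6 | $c\xrightarrow{R}z$, $\ c/z:A$, $\ \Box_s[\exists R.A\sqsubseteq B]$ | $c:B$ |

*Figure 1: The calculus $\mathbf C$. Wherever $c$ occurs, $s$ is its standpoint. In C6, R2 and R3, $c$ is named and has subject $b$.*

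A context mentions at most four names, so $\mathbf C$ has arity 6. Rule R5 mentions at most nine names, R6 at most eight, and all other rules at most seven.

The calculus $\mathbf C'$ replaces R5 by two rules:
$$\frac{c\xrightarrow{R}z\qquad \Box_s[R\circ S\sqsubseteq T]}{\mathsf{Wait}(c,z,S,T)}\qquad\qquad
\frac{\mathsf{Wait}(c,z,S,T)\qquad c/z\xrightarrow{S}z'}{c\xrightarrow{T}z\cdot z'}$$
It refutes the same KBs as $\mathbf C$, and has arity 7 and width 8. Once the cases of contexts and targets are spelt out, both calculi are finite Datalog programs.

**Lemma 1.** *$\mathbf C$ is sound.*

*Proof.* Fix a model of $\mathcal K$. The subject $(t,F)$ *stands for* the elements of $\Diamond_tF$, and the subject $b$ stands for the element denoted by $b$. Call $(\delta,\pi)$ an *instance* of $c=(x,y,s,D)$ if

- the subject of $c$ stands for $\delta$,
- $\pi\in\sigma(s)$, and
- at $\pi$, the concept $D$ contains $\delta$ if $c$ is anonymous, and contains the individual $x$ if $c$ is named.

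Call $c$ *realised* if its subject stands for at least one element, and each such element occurs in an instance of $c$. We show the following by induction on derivations.

1. Derived statements are true.
2. If $c:A$ is derived, then $c$ is realised, and $\delta\in A$ at $\pi$ for each instance $(\delta,\pi)$ of $c$.
3. If $c\xrightarrow{R}z$ is derived, then $c$ is realised. For each instance $(\delta,\pi)$ of $c$, there is an $R$-successor $\delta'$ of $\delta$ at $\pi$ such that $(\delta',\pi)$ is an instance of $c/z$, with $\delta'=\delta$ if $z=\mathsf{self}$.

Rules I1 and I2 use the non-emptiness of the domain and of standpoints. Rule I3 keeps the same precisification.

In C3 and C4, every element for which the subject stands occurs in an instance of $c$. It therefore lies in $\Diamond_uB$ or $\Box_uB$, respectively. Together with $\sigma(u)\ne\emptyset$, this gives the claim. In C5, every instance of $c$ is an instance of $c[u,\top]$.

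In R1, the context $c$ has an instance, so $\Diamond_sG$ is non-empty. Hence $c/G$ is realised, and its instances are the pairs $(\delta',\pi)$ with $\pi\in\sigma(s)$ and $\delta'\in G$ at $\pi$. Rule R5 uses (1). The remaining rules are immediate from the semantics.

By item 2, no judgement $c:\bot$ is derived. ∎

**Canonical Model Construction.** Suppose that $\mathbf C$ does not refute $\mathcal K$. We consider only judgements over the names of $\mathcal K$, and call $c$ *active* if $c:\top$ is derivable. As with the runs of Gómez Álvarez, Rudolph, and Strass (2023a), a precisification will choose one local description for each element.

The domain $\Delta$ consists of

- the individuals $b$ of $\mathcal K$, with subject $b$ and *level* 0;
- the triples $(t,F,i)$ with $(t,F,t,F)$ active and $i\ge1$, with subject $(t,F)$ and level $i$.

It is non-empty by I1. A precisification is a pair $(s,f)$, where $s$ is $*$ or a standpoint of $\mathcal K$. The map $f$ assigns to each $\delta\in\Delta$ an active context with standpoint $s$ and with the same subject as $\delta$. We require:

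- (P1) the contexts $f(b)=(a,b,s,D)$ of all individuals $b$ have the same $a$ and $D$;
- (P2) if $(s,G,s,G)$ is active, then $f(s,G,i)=(s,G,s,G)$ for all but finitely many $i$.

Such a pair exists for every $s$. Put $f(b)=(a_0,b,s,\top)$ for a fixed individual $a_0$, if there are individuals. Put $f(t,F,i)=(t,F,t,F)$ if $t=s$, and $f(t,F,i)=(t,F,s,\top)$ otherwise. These contexts are active by I1–I3. Changing $f$ at one triple, or at all individuals using I3, shows:

$(\ast)$ If $c$ is active and has the same subject as $\delta$, then some precisification $(s,f)$ has $f(\delta)=c$.

Let $\sigma(u)$ consist of those $(s,f)$ for which $s\preceq u$ is derivable. Individuals denote themselves, and names outside $\mathcal K$ are interpreted in any admissible way. At $(s,f)$, call $\delta'$ a *$z$-neighbour* of $\delta$ if

- $z=\mathsf{self}$ and $\delta'=\delta$; or
- $\delta$ and $\delta'$ are individuals and $z=\delta'$; or
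- $z$ is a basic concept $G$, $f(\delta')=(s,G,s,G)$, and $\delta'$ has higher level than $\delta$.

A concept name $A$ contains $\delta$ if $f(\delta):A$ is derivable. A role $R$ contains $(\delta,\delta')$ if $f(\delta)\xrightarrow{R}z$ is derivable for some $z$ such that $\delta'$ is a $z$-neighbour of $\delta$.

**Lemma 2.** *This structure is a model of $\mathcal K$.*

*Proof.* By S1, standpoints are non-empty and $\sigma(*)=\Pi$. The statements with $\preceq$ hold by S2 and S3.

Fix a precisification $(s,f)$. If $\delta'$ is a $z$-neighbour of $\delta$, then $f(\delta')=f(\delta)/z$, using (P1), and the level does not decrease from $\delta$ to $\delta'$. It follows that every $z'$-neighbour of $\delta'$ is a $(z\cdot z')$-neighbour of $\delta$.

A loop arises only from the target $\mathsf{self}$ or from an individual pointing to itself. In the latter case R3 applies. Together with C7, this gives, for every basic concept $A$,
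$$\delta\in A\text{ at }(s,f)\iff f(\delta):A\text{ is derivable}.\tag{2}$$

Now let $\Box_v[\xi]\in\mathcal K$ and $(s,f)\in\sigma(v)$. Then $\Box_s[\xi]$ is derivable by S4. We use (2) in each of the following cases.

- Axioms $A\sqsubseteq B$ and $A\sqcap A'\sqsubseteq B$ hold by C1 and C2. Assertions hold by C6 and R2.
- Role inclusions and axioms $\exists R.A\sqsubseteq B$ hold by R4–R6 and the facts about neighbours above.
- Let $\xi$ be $A\sqsubseteq\exists R.G$ and $\delta\in A$. Rule R1 derives $f(\delta)\xrightarrow{R}G$ and $(s,G,s,G):G$. By I2 and (P2), $\delta$ has a $G$-neighbour, which is an $R$-successor in $G$.
- Let $\xi$ be $A\sqsubseteq\Diamond_uB$ and $\delta\in A$. Rule C3 derives $f(\delta)[u,B]:B$. By I2 and $(\ast)$, some $(u,f')$ assigns this context to $\delta$.
- Let $\xi$ be $A\sqsubseteq\Box_uB$ and $\delta\in A$. Rule C4 derives $f(\delta)[u,\top]:B$. For any $(s',f')\in\sigma(u)$ we have $f'(\delta)[u,\top]=f(\delta)[u,\top]$, so C5 derives $f'(\delta):B$. ∎

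The two lemmas give the upper bounds.

**Theorem 3.** *The calculus $\mathbf C$, of arity 6 and width 9, and the calculus $\mathbf C'$, of arity 7 and width 8, are sound and refutation-complete for KBs in normal form.*

## 4 Lower Bounds on Arity and Width

We first verify Example 1 directly. The following proposition refutes the completeness part of Theorem 4 of GRS, as well as their conjecture. The rule names in its proof refer to Figure 3 of their arXiv version.

**Proposition 4.** *The GRS calculus does not refute $\mathcal K_0$. It also misses an entailed boxed inclusion between concept names on a satisfiable KB.*

*Proof.* Take the domain $\{0,1,2,3\}$ and precisifications $\pi_0,\pi_1$. At $\pi_i$, let
$$\begin{gathered}
F=\{i\},\qquad D=\{1-i,2\},\qquad G=\{3\},\\
U=\Delta\times\{i\},\qquad T=\{(0,0),(1,1)\},\qquad R=D\times\{3\},\qquad S=\emptyset.
\end{gathered}$$
This structure satisfies $\mathcal K_0$ except for the chain axiom. We claim that it satisfies every other statement that the GRS calculus derives.

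All GRS rules preserve truth, so only those with a chain axiom among their premises need attention. Rule S.3 merely reproduces the axiom. Rules A.5, A.7 and A.8 need individuals, and there are none. Rule L.6 yields $\exists T.\mathsf{Self}\sqcap\exists R.\mathsf{Self}\sqsubseteq\exists S.\mathsf{Self}$, which holds because $R$ has no loops.

Rule E.2 derives $C\sqsubseteq\exists S.E$ from $C\sqsubseteq\exists T.X$ and $X\sqsubseteq\exists R.E$, where $C$ is basic. These premises force $C\subseteq\{1-i\}$ at $\pi_i$. The only basic concepts with this property are empty at both precisifications, so the conclusion holds. Hence no contradiction is derived.

For the second claim, replace $\bot$ in $\mathcal K_0$ by a new name $B$ and add $\Box_*[B\sqsubseteq\Box_*B]$. The resulting KB has a one-element model and entails $\Box_*[F\sqsubseteq B]$. The same argument, with $B$ empty, shows that this inclusion is not derived. ∎

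**From Refutations to Tree Decompositions.** Two names of a KB are *adjacent* if they occur in a common statement. Connectedness refers to this graph. Two sets of names *touch* if they intersect or contain adjacent names.

A *tree decomposition* of a KB is a finite tree with a set of names, its *bag*, at each node. The names of each statement must lie together in some bag, and the nodes whose bags contain a given name must form a subtree. The *separator* of a tree edge is the intersection of its two bags.

A KB $\mathcal K'$ is a *cover* of $\mathcal K$ if some sort-preserving map $h$ on names sends every statement of $\mathcal K'$ to a statement of $\mathcal K$. We call a name $x'$ of $\mathcal K'$ a *copy* of $h(x')$, and use primes for copies. An unsatisfiable KB $\mathcal K$ is *unsplittable* if each of its unsatisfiable covers contains the image of $\mathcal K$ under a renaming.

**Lemma 5.** *Suppose that a sound calculus of arity at most $\alpha$ and width at most $\nu$ refutes an unsplittable KB $\mathcal K$. Then $\mathcal K$ has a tree decomposition with bags of size at most $\nu$ and separators of size at most $\alpha$.*

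*Proof.* Write the refutation as a finite tree of inferences. Each premise is either a statement of $\mathcal K$ or the conclusion of a child. Starting at the root, apply a renaming to each inference, chosen as follows. On the names of the conclusion, it agrees with the renaming of the parent. It sends all other names of the inference to names not used before.

The result is a refutation of the KB $\mathcal K'$ formed by the renamed input statements. Mapping each new name to the name it replaced shows that $\mathcal K'$ covers $\mathcal K$. By soundness, $\mathcal K'$ is unsatisfiable, so it contains a renamed image of $\mathcal K$.

Take the names of each renamed inference as its bag. Every name is introduced at one node and passed to a child only through that child's conclusion. So these bags form a tree decomposition of $\mathcal K'$ with the required bounds. Restrict it to the image of $\mathcal K$. ∎

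**Lemma 6.** *Let $Y_1,\dots,Y_m$ be disjoint, non-empty, connected sets of names of a KB. Suppose that for any two of them that do not touch, there are $p$ pairwise disjoint connected sets, each touching both. Then every tree decomposition has*

- *a bag of size at least $m$, or*
- *a separator of size at least $p$ and a bag of size at least $p+1$.*

*Proof.* For a connected set $Y$, the nodes whose bags meet $Y$ form a subtree $\tau(Y)$. Every edge of $\tau(Y)$ has a name of $Y$ in its separator. Touching sets have intersecting subtrees.

If the $\tau(Y_i)$ intersect pairwise, they share a node by the Helly property of subtrees. Its bag has at least $m$ names.

Otherwise, let $\tau(Y_i)$ and $\tau(Y_j)$ be disjoint, and let $e$ be the first edge of the shortest path from the former to the latter. The sets $Y_i,Y_j$ do not touch, so $p$ disjoint connected sets touch both. Their subtrees all contain $e$, so the separator of $e$ has at least $p$ names. The end of $e$ in $\tau(Y_i)$ also holds a name of $Y_i$, and that name is not in the separator. ∎

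**A Family That Forces Arity Six.** For $m\ge1$, let $\mathcal L_m$ consist of
$$\Box_t[\top\sqsubseteq\exists U.F],\quad \Box_t[F\sqsubseteq\Diamond_sD],\quad \Box_s[D\sqsubseteq\exists Q_0.G_0],\quad \Box_s[\exists Q_m.G_m\sqsubseteq\bot]$$
and, for $1\le i\le m$,
$$\begin{gathered}
\Box_t[F\sqsubseteq\Box_sH_i],\qquad \Box_s[D\sqcap H_i\sqsubseteq\exists T_i.\mathsf{Self}],\qquad \Box_s[G_{i-1}\sqsubseteq\exists E_i.G_i],\\
\Box_s[Q_{i-1}\circ E_i\sqsubseteq P_i],\qquad \Box_s[T_i\circ P_i\sqsubseteq Q_i].
\end{gathered}$$

**Lemma 7.** *If a sound calculus of arity at most $\alpha$ and width at most $\nu$ refutes $\mathcal L_m$, then $\nu\ge m$ or $\alpha\ge6$.*

*Proof.* In a model of $\mathcal L_m$, some element is an $F$ at a $t$-precisification. It is then a $D$ at some $s$-precisification, where it has all the $T_i$-loops. By induction on $i$, it has a $Q_i$-successor in $G_i$ there. For $i=m$ this is impossible, so $\mathcal L_m$ is unsatisfiable.

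To show that $\mathcal L_m$ is unsplittable, let $\mathcal K'$ be an unsatisfiable cover. We define a structure whose domain $\Delta$ consists of

- the pairs $(t',F')$ for which $\mathcal K'$ contains a statement $\Box_{t'}[\top\sqsubseteq\exists U'.F']$;
- the copies of $G_0,\dots,G_m$, and one further element.

There is a precisification $\pi_u$ for each standpoint name $u$ of $\mathcal K'$. There is also a precisification $\pi_{\delta,s',D'}$ for each $\delta=(t',F')\in\Delta$ and each $\Box_{t'}[F'\sqsubseteq\Diamond_{s'}D']\in\mathcal K'$. Among the standpoint names of $\mathcal K'$, each precisification belongs only to the one in its index.

At $\pi_{t'}$, let $F'=\{(t',F')\}\cap\Delta$ and $U'=\Delta\times\Delta$, for all copies $F'$ and $U'$. At a precisification of $s'$, interpret names as follows.

- Each $H_i'$ contains the pairs $(t',F')\in\Delta$ with $\Box_{t'}[F'\sqsubseteq\Box_{s'}H_i']\in\mathcal K'$.
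- Each $G_i'$ contains just the element $G_i'$.
- At $\pi_{\delta,s',D'}$ we put $D'=\{\delta\}$. In all other cases, copies of $D$ are empty.
- For each $\Box_{s'}[A\sqsubseteq\exists R.G_i']\in\mathcal K'$, every element of $A$ gets an $R$-edge to $G_i'$. We then add exactly the edges forced by the self-loop axioms and chain axioms with prefix $\Box_{s'}$.

All unspecified extensions are empty. This structure satisfies every statement of $\mathcal K'$ that does not contain $\bot$. Hence some $\Box_{s'}[\exists Q_m'.G_m'\sqsubseteq\bot]\in\mathcal K'$ fails: at some $\pi\in\sigma(s')$, an element $\delta$ has a $Q_m'$-edge to $G_m'$.

We trace this edge back. For $i\ge1$, a $Q_i'$-edge from $\delta$ to $G_i'$ can only come from a $T_i'$-loop at $\delta$ and a $P_i'$-edge from $\delta$ to $G_i'$.

- The loop comes from an axiom $D'\sqcap H_i'\sqsubseteq\exists T_i'.\mathsf{Self}$. This forces $\pi=\pi_{\delta,s',D'}$, $\ \delta=(t',F')$ and $\Box_{t'}[F'\sqsubseteq\Box_{s'}H_i']\in\mathcal K'$. In particular, $t',F',s',D'$ do not depend on $i$.
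- The $P_i'$-edge comes from a $Q_{i-1}'$-edge followed by an $E_i'$-edge. The latter is due to an axiom $G_{i-1}'\sqsubseteq\exists E_i'.G_i'$, so the former leads from $\delta$ to $G_{i-1}'$.

Finally, the $Q_0'$-edge is due to $D'\sqsubseteq\exists Q_0'.G_0'$. Copies of the first two statements of $\mathcal L_m$ are present because $\delta$ and $\pi$ exist. We have thus chosen one copy of each name so that all statements of $\mathcal L_m$ appear in $\mathcal K'$. Hence $\mathcal L_m$ is unsplittable.

The sets $Y_i=\{H_i,T_i,P_i,E_i\}$ are disjoint and connected. Each touches all six of the disjoint connected sets
$$\{t\},\quad\{F\},\quad\{s\},\quad\{D\},\quad\{G_0,\dots,G_m\},\quad\{Q_0,P_1,Q_1,\dots,P_m,Q_m\}.$$
Lemmas 5 and 6, with $p=6$, complete the proof. ∎

**A Knowledge Base That Forces the Trade-Off.** Let $\mathcal T$ consist of
$$\Box_*[\top\sqsubseteq\Diamond_sD],\quad \Box_s[R_0\circ R_1\sqsubseteq P],\quad \Box_s[P\circ R_2\sqsubseteq Q],\quad \Box_s[\exists Q.\mathsf{Self}\sqsubseteq\bot]$$
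and, for $i\in\{0,1,2\}$ with indices modulo 3,
$$\begin{gathered}
\Box_s[U_i(b_i,a)],\qquad \Box_s[V_i(b_i,a)],\qquad \Box_s[E_i(b_i,b_{i+1})],\\
\Box_s[\exists U_i.D\sqsubseteq A_i],\qquad \Box_s[\exists V_i.D\sqsubseteq B_i],\\
\Box_s[A_i\sqcap B_i\sqsubseteq\exists T_i.\mathsf{Self}],\qquad \Box_s[T_i\circ E_i\sqsubseteq R_i].
\end{gathered}$$

**Lemma 8.** *If a sound calculus of arity at most $\alpha$ and width at most $\nu$ refutes $\mathcal T$, then $\nu\ge9$, or $\alpha\ge7$ and $\nu\ge8$.*

*Proof.* In a model of $\mathcal T$, the individual $a$ is a $D$ at some $s$-precisification. There each $b_i$ has a $T_i$-loop and an $R_i$-edge to $b_{i+1}$, so $b_0$ has a $Q$-loop. Thus $\mathcal T$ is unsatisfiable.

Let $\mathcal K'$ be an unsatisfiable cover. Take as domain its individuals and one further element. Take a precisification $\pi_{s'}$ for each copy $s'$ of $s$, and a precisification $\pi_{\delta,s',D'}$ for each element $\delta$ and each $\Box_*[\top\sqsubseteq\Diamond_{s'}D']\in\mathcal K'$. Assign them to standpoints as before.

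At a precisification of $s'$, use the least interpretation that satisfies all $\bot$-free axioms with prefix $\Box_{s'}$ and, at $\pi_{\delta,s',D'}$, also has $\delta\in D'$. It exists because these axioms are Datalog rules and facts. No other membership in a copy of $D$ holds in it.

All $\bot$-free statements of $\mathcal K'$ hold. So some $\Box_{s'}[\exists Q'.\mathsf{Self}\sqsubseteq\bot]\in\mathcal K'$ fails, at a precisification $\pi$ and an element $x_0$. Tracing the $Q'$-loop back gives elements $x_1,x_2$ and an $R_i'$-edge from $x_i$ to $x_{i+1}$ for each $i$.

Each of these edges comes from an assertion $E_i'(x_i,x_{i+1})$ and a $T_i'$-loop at $x_i$. That loop comes, through concepts $A_i'$ and $B_i'$, from assertions that lead along $U_i'$ and $V_i'$ from $x_i$ into copies of $D$. Hence $\pi=\pi_{\delta,s',D'}$, all six of these assertions end in $\delta$, and all six copies of $D$ equal $D'$. The statements used, together with $\Box_*[\top\sqsubseteq\Diamond_{s'}D']$, form a renamed image of $\mathcal T$. So $\mathcal T$ is unsplittable.

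Now consider the nine disjoint connected sets
$$\{a\},\quad\{s\},\quad\{D\},\quad X_i=\{b_i,V_i\},\quad Z_i=\{U_i,A_i,T_i,E_i,R_i\}\qquad(i=0,1,2),$$
with $P$ added to $Z_2$. The set $\{s\}$ touches all the others. Both $\{a\}$ and $\{D\}$ touch each $X_i$, through $V_i$, and each $Z_i$, through $U_i$. The assertion $E_i(b_i,b_{i+1})$ makes $X_i$, $X_{i+1}$ and $Z_i$ touch pairwise. The axiom $R_0\circ R_1\sqsubseteq P$ makes $Z_0$, $Z_1$ and $Z_2$ touch pairwise.

The only pairs left are $(\{a\},\{D\})$ and the three pairs $(Z_i,X_{i+2})$. No set occurs in two of these pairs. So for each pair, the other seven sets touch both members. Apply Lemmas 5 and 6 with $m=9$ and $p=7$. ∎

Theorem 3, Lemma 7 with $m=\nu+1$, and Lemma 8 together give the main result.

**Theorem 9.** *Let $\alpha,\nu\in\mathbb N$. A sound and refutation-complete calculus for Standpoint $\mathcal{EL}+$ KBs in normal form, of arity at most $\alpha$ and width at most $\nu$ in the sense of Definition 1, exists if and only if*
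$$(\alpha\ge6\text{ and }\nu\ge9)\qquad\text{or}\qquad(\alpha\ge7\text{ and }\nu\ge8).$$

The preprocessing of GRS introduces constants that abbreviate several names, but only in the presence of individuals. Neither $\mathcal L_m$ nor its covers contain individuals. On such KBs, each GRS statement mentions at most five names. Lemma 7 therefore also gives the following.

**Corollary 10.** *No finite set of sound rule schemata over the statement shapes of the GRS calculus, applied after the GRS preprocessing, is refutation-complete.*

## 5 Running Time and Finite Models

**Running Time.** Arity and width refer to one way of representing facts, so we next bound the running time itself. We work on a word RAM and measure KBs by their number of symbols. Part (b) below adapts the grammar-based clique tests of Abboud, Backurs, and Vassilevska Williams (2018). Part (c) uses the split-and-list reduction of Williams (2005).

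**Theorem 11.**

- *(a) Satisfiability of a KB in normal form of size $n$ is decidable in time $O(n^6)$.*
- *(b) Fix $k\ge1$. From a graph with $N$ vertices, one can compute in time $O(N^{k+1})$ a KB that is unsatisfiable if and only if the graph has a clique of size $6k$.*
- *(c) From a CNF formula of length $\ell$ with $N$ variables, one can compute in time $2^{N/5}\ell^{O(1)}$ a KB that is unsatisfiable if and only if the formula is satisfiable.*

*The KBs in (b) and (c) use no standpoint other than $*$.*

*Proof.* (a) Consider a context $(x,y,s,D)$ arising in $\mathbf C$ over the names of the KB. The pair $(s,D)$ has $D=\top$, or comes from a concept $\Diamond_sD$ of the KB, or equals $(x,y)$. So there are $O(n^3)$ contexts. Given the context $c$, a rule instance is determined by at most one axiom of the KB and at most two further parameters. Rules S1–S4 have $O(n^3)$ relevant instances. We obtain $O(n^6)$ propositional Horn clauses, which can be evaluated in linear time (Dowling and Gallier 1984).

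For (b) and (c), we omit the prefix $\Box_*$. We allow longer conjunctions and chains, since fresh names split them into normal form with linear overhead. Both reductions use a non-empty index set $\mathcal V$, a fixed $o\in\mathcal V$, and the axioms
$$M_0(b_x,b_o),\quad M_0(b_o,b_x),\quad M_0\circ M_0\sqsubseteq M_0,\quad \top\sqsubseteq\Diamond_*D_x\qquad(x\in\mathcal V).$$
These make $M_0$ hold between all individuals. All further axioms will be modality-free Datalog rules, facts, or constraints with conclusion $\bot$.

Let $\mathcal I_{v,w}$ be the least interpretation on the individuals that satisfies the rules and facts and has $b_v\in D_w$. The KB is unsatisfiable exactly if some $\mathcal I_{v,w}$ violates a constraint. Indeed, each $\mathcal I_{v,w}$ maps homomorphically into some precisification of any model. Conversely, if none violates a constraint, they together form a model.

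(b) Let $\mathcal V$ be the set of $k$-cliques $X=\{x_1,\dots,x_k\}$, which we may assume to be non-empty. Let $\Gamma(X)$ be the set of common neighbours of $X$, and write $X\sim Y$ if $Y\subseteq\Gamma(X)$. For all $X\in\mathcal V$, $\ 1\le j\le k$, $\ p\in\Gamma(X)$ and all vertices $q$, add
$$\begin{gathered}
I_X(b_X),\qquad P_{j,x_j}(b_X,b_X),\qquad E_p(b_X,b_X),\qquad P_{j,q}\circ M_{j-1}\circ E_q\sqsubseteq M_j,\\
D_X\sqcap\exists E_{x_1}.\mathsf{Self}\sqcap\dots\sqcap\exists E_{x_k}.\mathsf{Self}\sqcap\exists E_p.\mathsf{Self}\sqsubseteq C_p,\qquad \exists M_0.C_q\sqsubseteq C_q,\\
I_X\sqcap C_{x_1}\sqcap\dots\sqcap C_{x_k}\sqsubseteq\exists J.\mathsf{Self},\qquad J\circ E_{x_1}\circ\dots\circ E_{x_k}\circ M_k\sqsubseteq R_X,\\
R_X\circ R_X\circ R_X\sqsubseteq T_X,\qquad \exists T_X.\mathsf{Self}\sqcap C_{x_1}\sqcap\dots\sqcap C_{x_k}\sqsubseteq\bot.
\end{gathered}$$
This takes time $O(N^{k+1})$. In $\mathcal I_{V,W}$, the following hold.

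- $M_k(b_X,b_Y)$ holds exactly if $X\sim Y$.
- $C_q$ holds everywhere if $V\sim W$ and $q\in\Gamma(V)\cap\Gamma(W)$, and nowhere otherwise.
- $b_X$ has a $J$-loop exactly if $V,W,X$ are pairwise related by $\sim$.
- $R_Z(b_X,b_Y)$ holds exactly if $b_X$ has a $J$-loop, $Z\sim X$ and $X\sim Y$.

So the constraint for $Z$ is violated exactly if there are $X_0,X_1,X_2$ such that $V,W,Z,X_0,X_1,X_2$ are pairwise related by $\sim$. Six such cliques exist exactly if there is a $6k$-clique.

(c) Split the variables into five blocks of nearly equal size. For each assignment to one block, form a Boolean vector with one coordinate per clause and one per block. It is 0 exactly at the clauses that the assignment satisfies and at its own block. Let $\mathcal V\subseteq\{0,1\}^d$ be the set of these $O(2^{N/5})$ vectors. The formula is satisfiable exactly if some $v,w,x,y,z\in\mathcal V$ have $v_iw_ix_iy_iz_i=0$ for all $i$.

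For all $x\in\mathcal V$ and $1\le i\le d$, add
$$\begin{gathered}
D_x\sqcap A_i\sqsubseteq C_i,\qquad \exists M_0.C_i\sqsubseteq\exists Z_i.\mathsf{Self},\qquad M_0\sqsubseteq R_{x,0},\\
Z_i\circ R_{x,i-1}\sqsubseteq R_{x,i},\qquad R_{x,i-1}\circ Z_i\sqsubseteq R_{x,i},\qquad \exists R_{x,d}.\top\sqsubseteq\bot.
\end{gathered}$$
If $x_i=0$, also add $A_i(b_x)$, $\ Z_i(b_x,b_x)$, $\ D_x\sqsubseteq C_i$ and $R_{x,i-1}\sqsubseteq R_{x,i}$.

In $\mathcal I_{v,w}$, the role $Z_i$ consists of the loops at those $b_x$ with $v_iw_ix_i=0$. By induction on $i$, the atom $R_{z,i}(b_x,b_y)$ holds exactly if $v_jw_jx_jy_jz_j=0$ for all $j\le i$. The claim follows. ∎

The *combinatorial clique hypothesis* says that, for no $k\ge3$ and $\varepsilon>0$, a combinatorial algorithm detects $k$-cliques in time $O(N^{k-\varepsilon})$. Here "combinatorial" has its customary informal meaning of avoiding fast matrix multiplication. The *strong exponential time hypothesis* (SETH) rules out time $2^{(1-\varepsilon)N}\ell^{O(1)}$ for CNF satisfiability. Since $(k+1)(6-\varepsilon)\le6k-1$ for $k\ge7/\varepsilon$, we obtain the following.

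**Corollary 12.** *Let $\varepsilon>0$. Under the combinatorial clique hypothesis, no combinatorial algorithm decides KB satisfiability in time $O(n^{6-\varepsilon})$. Under SETH, no algorithm decides it in time $O(n^{5-\varepsilon})$.*

**Finite Models.** GRS observe that their model construction is usually infinite, and so is ours. No effective procedure can tell when a finite domain would suffice.

**Theorem 13.** *It is undecidable whether a KB has a model with a finite domain, even if $*$ is its only standpoint.*

*Proof.* Given grammars for context-free languages $L_0,L_1\subseteq\Sigma^*$, it is undecidable whether some regular language contains $L_0$ and is disjoint from $L_1$ (Szymanski and Williams 1976; Hunt 1982). We reduce from this problem.

Let $\#\notin\Sigma$. Take a grammar in Chomsky normal form, with start symbol $T$, for
$$L=(L_0\#)^+(L_1\#)^+.$$
Regard its symbols as role names. Under the prefix $\Box_*$, turn each production $X\to YZ$ into $Y\circ Z\sqsubseteq X$, and each production $X\to a$ into $a\sqsubseteq X$. Add $\exists T.\mathsf{Self}\sqsubseteq\bot$, and $\top\sqsubseteq\exists a.\top$ for each $a\in\Sigma\cup\{\#\}$.

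This KB has a finite model exactly if some finite, non-empty, complete, deterministic transition system has no closed walk with a label in $L$. In one direction, fix a precisification and choose one successor for each element and letter. In the other, interpret each nonterminal by the pairs joined by a walk whose label it generates.

Suppose that such a system exists, and let $h(w)$ be the map on states induced by the word $w$. Assume $h(u)=h(v)$ for some $u\in L_0$ and $v\in L_1$. The map $h(u\#)$ has a periodic state, say of period $k\ge1$. Then $(u\#)^k(v\#)^k\in L$ labels a closed walk, a contradiction. So $\{w\in\Sigma^*\mid h(w)\in h(L_0)\}$ is a regular separator.

Conversely, take a complete deterministic automaton for a separator, with initial state $q_0$. Use the states $(q,e,p)$, where $q$ is a state of the automaton and $e,p\in\{0,1\}$. Letters of $\Sigma$ act on $q$ alone. The letter $\#$ does three things:

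- it sets $e$ to 0 if $q$ is accepting, and to 1 otherwise;
- it flips $p$ if this changes $e$ from 0 to 1;
- it resets $q$ to $q_0$.

A closed walk with a label in $L$ ends with $\#$, so it also starts with $q=q_0$. The successive values given to $e$ are therefore $0,\dots,0,1,\dots,1$. Hence $p$ flips exactly once, and the walk is not closed after all. ∎

## 6 Conclusion and Future Work

We have determined the attainable arities and widths of deduction calculi for normalised Standpoint $\mathcal{EL}+$. The minimum arity is six and the minimum width is eight, but no calculus attains both. The five-parameter format of GRS is too small for the logic, while their conclusion that satisfiability is tractable stands.

Theorem 9 counts names and concerns monotone, renaming-invariant rules. It leaves open what can be gained from negation, from an order on the names, or from counting an axiom identifier as a single parameter. The time lower bounds are conditional, and for unrestricted algorithms they leave a gap between the exponents 5 and 6. Finally, we have not implemented the two calculi, and it remains to be seen which of them performs better on realistic ontologies.

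## References

Abboud, A.; Backurs, A.; and Vassilevska Williams, V. 2018. If the current clique algorithms are optimal, so is Valiant's parser. *SIAM Journal on Computing* 47(6).

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI 2005*.

Dowling, W. F., and Gallier, J. H. 1984. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming* 1(3).

Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing* 28(1).

Gómez Álvarez, L., and Rudolph, S. 2021. Standpoint logic: Multi-perspective knowledge representation. In *Proc. FOIS 2021*.

Gómez Álvarez, L., and Rudolph, S. 2024. Reasoning in SHIQ with axiom- and concept-level standpoint modalities. In *Proc. KR 2024*, 383–393.

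Gómez Álvarez, L., and Rudolph, S. 2025. Putting perspective into OWL [sic]: Complexity-neutral standpoint reasoning for ontology languages via monodic S5 over counting two-variable first-order logic. In *Proc. KR 2025*. arXiv:2508.00653.

Gómez Álvarez, L.; Rudolph, S.; and Strass, H. 2023a. Tractable diversity: Scalable multiperspective ontology management via Standpoint $\mathcal{EL}$. In *Proc. IJCAI 2023*. arXiv:2302.13187.

Gómez Álvarez, L.; Rudolph, S.; and Strass, H. 2023b. Pushing the boundaries of tractable multiperspective reasoning: A deduction calculus for Standpoint $\mathcal{EL}+$. In *Proc. KR 2023*. arXiv:2304.14323.

Hunt III, H. B. 1982. On the decidability of grammar problems. *Journal of the ACM* 29(2).

Krötzsch, M. 2010. Efficient inferencing for OWL EL. In *Proc. JELIA 2010*.

Szymanski, T. G., and Williams, J. H. 1976. Noncanonical extensions of bottom-up parsing techniques. *SIAM Journal on Computing* 5(2).

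Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348(2–3).
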